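# Recursive Fréchet Mean Computation on the Grassmannian: Exact Rates and Concentration of the Largest Principal Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

The inductive Fréchet mean averages a stream of subspaces of $\mathbf R^n$ by taking one geodesic step toward each new sample. Chakraborty and Vemuri established its weak consistency for independent samples in a geodesic ball of radius less than $\pi/4$. In this paper, we assume only that each principal angle between a sample and a fixed subspace is at most $r<\pi/4$, so the Riemannian radius of the data may grow with the dimension. On this class we determine the exact order of the worst-case mean squared error, relative to the variance and over all dimensions. After $k$ samples it is $1/k$, $(\log k)/k$ or $k^{-4r\cot 2r}$, according as $r$ is below, at or above the solution $r_*\approx0.5828$ of $\tan 2r=4r$. A change of weights restores the order $1/k$ for every $r<\pi/4$. Further, we prove a matrix Hoeffding inequality for the estimator: with these weights, its largest principal angle to the true mean is $O(\sqrt{\log(2n/\delta)/k})$ with probability $1-\delta$. Finally, we show that consistency needs no independence, and we bound the error after repeated passes through a finite sample.

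## 1. Introduction

Subspaces are a standard representation of image sets and videos, and many recognition and tracking methods need to average them. The intrinsic average is the Fréchet mean (FM), which minimizes the mean squared geodesic distance to the data. It has no closed form in general, and gradient descent revisits all of the data at each iteration. A recursive alternative moves the current estimate a fraction $1/k$ of the way toward the $k$th sample.

In [18], Sturm showed that in non-positively curved spaces this recursion has mean squared error at most $\sigma^2/k$, where $\sigma^2$ is the variance. In [10], Chakraborty and Vemuri studied it on the Grassmannian $Grass(p,n)$ under the name GiFEE. Their main theorem gives convergence in probability for independent samples in a geodesic ball of radius less than $\pi/4$. Almost sure convergence of such schemes is treated in [4, 7], and [4] also gives an invariance principle for sufficiently large step constants. Error bounds in small balls of CAT($\kappa$) spaces appear in [9]. The closest work is that of Boukhateb, Brunel and Stromme [8]. For suitably chosen weights, they obtain squared error $O(1/k)$, in expectation and with high probability, on every CAT($\kappa$) ball of radius less than $\pi/(2\sqrt\kappa)$.

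These rates all require a Riemannian ball of bounded radius. For subspaces this is restrictive, since the *sum of squares* of the $p$ principal angles must stay below an absolute constant. The bounds are also stated in the Riemannian distance, which can exceed the largest principal angle by a factor $\sqrt p$.

In this paper, we constrain each principal angle separately, which allows Riemannian radii up to $\sqrt p\,\pi/4$. Theorem 1 gives a dimension-free mean squared error bound on this class, and an exponential bound for the largest principal angle in which the dimension enters only through $\log n$. Theorem 2 removes independence. Theorem 3 shows that the mean squared error bound for the original weights $1/k$ has the exact order, so that the estimator of [10] undergoes a phase transition at $r_*$.

The main new tool is an operator norm contraction property of geodesic steps, with the optimal exponent (Lemma 2). Several earlier ideas enter the proofs. Weighting by the cosine of the distance to a centre goes back to Kendall [13], and a weighted distance underlies the stability estimates of [8]. Our weight is a matrix. Operator norms were used for dimension-free estimates of centres of mass in [11], and convexity of operator norm balls of unitary matrices is studied in [2, 15]. Comparing a recursion with its mean flow is the classical ODE method [5], and Lim and Pálfia [14] used a contracting flow to study inductive means of positive operators.

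Section 2 contains the theorems and their proofs. Section 3 specializes them to the hypothesis of [10] and gives two examples that mark their limits. Section 4 concludes.

## 2. Inductive Fréchet mean under a bound on the principal angles

We first fix notation and state the main theorem. We then prove it, treat finite sample sets, and give the matching lower bound.

### 2.1. Mathematical Preliminaries

By passing to orthogonal complements, assume $1\le p\le n/2$. If two points of $Grass(p,n)$ have principal angles $\theta_1,\dots,\theta_p$, put
$$d=\Big(\sum_j\theta_j^2\Big)^{1/2},\qquad d_\infty=\max_j\theta_j .$$
Thus $d$ is the geodesic distance. Fix a subspace $\mathcal O$ and $0<r<\pi/4$, and write
$$B_\rho=\{\mathcal X: d_\infty(\mathcal O,\mathcal X)\le \rho\},\qquad K=B_{\pi/4},\qquad R=2r,\qquad \lambda=R\cot R\in(0,1).$$
The set $B_r$ contains the geodesic ball of radius $r$, and also points at distance $r\sqrt p$ from $\mathcal O$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the semidefinite order, and $\operatorname{Re}U=(U+U^*)/2$.

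Let $J_{\mathcal X}$ be the reflection equal to $I$ on $\mathcal X$ and $-I$ on $\mathcal X^\perp$. We represent $\mathcal X$ by the orthogonal matrix $X=J_{\mathcal X}J_{\mathcal O}$. For two subspaces represented by $U$ and $X$, the matrix $UX^*$ rotates their principal planes by the angles $2\theta_j$ and fixes the remaining directions. In particular, $U\in B_\rho$ if and only if $\operatorname{Re}U\succeq(\cos2\rho)I$. When all $\theta_j<\pi/2$, the shortest geodesic is unique and equals
$$\Gamma(U,X,t)=(UX^*)^{1-t}X. \tag{1}$$

If $U\in K$ and $X\in B_r$, then $\operatorname{Re}(U+X)\succeq(\cos R)I$, so the singular values of $I+UX^*$ are at least $\cos R$. Hence $UX^*=e^{iH}$ with $H$ Hermitian, and every eigenvalue $h$ of $H$ satisfies
$$|h|<\pi,\qquad 2\cos(h/2)\ge\cos R. \tag{2}$$
So (1) applies to all such pairs.

We also use the chart $Z=(U-I)(U+I)^{-1}$, with inverse $U=2(I-Z)^{-1}-I$. It takes values in the vector space of real skew matrices that anticommute with $J_{\mathcal O}$. It identifies $B_\rho$ with the convex set $\{\|Z\|\le\tan\rho\}$ for $\rho\le\pi/4$. On $K$, the singular values of $I-Z$ lie in $[1,\sqrt2]$, and
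$$U-U'=2(I-Z)^{-1}(Z-Z')(I-Z')^{-1}.$$
The singular values of $U-U'$ are the numbers $2\sin\theta_j$, each taken twice, and zeros. Therefore, on $K$ and with absolute constants,
$$d_\infty\asymp\|Z-Z'\|,\qquad d\asymp\|Z-Z'\|_F. \tag{3}$$

### 2.2. The Inductive Fréchet Expectation

The Fréchet expectation of a distribution $P$ is the minimizer, over all of $Grass(p,n)$, of
$$F(\mathcal Y)=\tfrac12\int d^2(\mathcal Y,\mathcal X)\,dP(\mathcal X).$$

**Algorithm.** Fix $\alpha\ge1$. Given samples $\mathcal X_1,\mathcal X_2,\dots$, set
$$M_1=\mathcal X_1,\qquad M_k=\Gamma(M_{k-1},\mathcal X_k,\omega_k),\qquad \omega_k=1-(1-1/k)^\alpha. \tag{4}$$
For $\alpha=1$ we have $\omega_k=1/k$, and (4) is exactly the GiFEE of [10].

The rates are expressed through
$$v_k(\beta)=\sum_{j=1}^k\frac1{j^2}\Big(\frac jk\Big)^{2\beta}\asymp
\begin{cases}1/k,&\beta>1/2,\\ (\log k)/k,&\beta=1/2,\\ k^{-2\beta},&\beta<1/2,\end{cases}$$
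where $k\to\infty$ with $\beta$ fixed. Note that $v_k$ is non-increasing in $\beta$. *Throughout, $C$ denotes a positive constant that may change from line to line and depends only on $r$ and $\alpha$. It never depends on $p$, $n$, $k$ or $P$.*

**Theorem 1. (Rates and Concentration)** *Let $P$ be supported in $B_r$, where $0<r<\pi/4$. Then $P$ has a unique Fréchet expectation $\mu$, and the least eigenvalue $\lambda_P$ of the Hessian of $F$ at $\mu$ satisfies $\lambda_P\ge\lambda=2r\cot2r$. Let the samples be independent with law $P$, and put $\sigma^2=\mathbb E\,d^2(\mathcal X_1,\mu)$. For every $k\ge1$:*

*(a)* $\ \mathbb E\,d^2(M_k,\mu)\le C\sigma^2v_k(\alpha\lambda_P)\le C\sigma^2v_k(\alpha\lambda)$.

*(b) For $0<\delta<1$, with probability at least $1-\delta$,*
$$d_\infty(M_k,\mu)\le C\sqrt{v_k(\alpha\lambda)\log(2n/\delta)}.$$

*In particular, $M_k\to\mu$ almost surely.*

We have $\lambda>1/2$ exactly when $r<r_*$. For any $r<\pi/4$, the choice $\alpha=1/\lambda$ gives $v_k(\alpha\lambda)=1/k$.

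### 2.3. Proof of Theorem 1

We prove five lemmas first. Let $a(x)=x/\sin x$ and $b(x)=x\cot x$, with $a(0)=b(0)=1$.

**Lemma 1.** *For each $R\in(0,\pi/2)$ there is $c=c(R)>0$ such that*
$$a(x)\cos R+c\,b(x)\ge(1+c)\,b(R)\qquad\text{for all }|x|<\pi.$$

*Proof.* On $(0,\pi)$ we have $a'>0$ and
$$q(x):=-\frac{b'(x)}{a'(x)}=\frac{x-\sin x\cos x}{\sin x-x\cos x}>0.$$
The numerator and denominator vanish at $0$, and the ratio of their derivatives is the decreasing function $2\sin x/x$. By the monotone form of l'Hôpital's rule, $q$ is decreasing. Take $c=\cos R/q(R)$. The even function $a\cos R+cb$ has derivative $a'(\cos R-cq)$, so it is smallest at $x=R$. Its value there is $(1+c)b(R)$. ∎

With this $c$, define for $U\in K$ and a tangent vector $E$ at $U$
$$W(U)=\operatorname{Re}U+cI,\qquad \|E\|_U=\big\|W(U)^{-1/2}E\,W(U)^{-1/2}\big\|.$$
Since $cI\preceq W(U)\preceq(1+c)I$, this norm is equivalent to the operator norm, with constants depending only on $r$.

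For $X\in B_r$, let $\Psi_X^s(U)=\Gamma(U,X,1-e^{-s})$. This is the flow of the vector field
$$G_X(U)=-\log(UX^*)\,U,$$
which is the negative Riemannian gradient of $\frac12d^2(\cdot,X)$.

**Lemma 2.** *Let $X\in B_r$. For $s\ge0$, the map $\Psi_X^s$ sends $K$ into $K$ and $B_r$ into $B_r$. For $U\in K$ and all sufficiently small $s>0$,*
$$\|D\Psi_X^s(U)E\|_{\Psi_X^s(U)}\le(1-\lambda s+Cs^2)\,\|E\|_U.$$

*Proof.* Write $U=e^{iH}X$ as in (2), and work in an orthonormal eigenbasis of $H$, with eigenvalues $h_j$. Put $U_\tau=e^{i\tau H}X$, so that $\Psi_X^s(U)=U_\tau$ for $\tau=e^{-s}$.

Let $S_\tau(x)=\sin(\tau x)/\sin x$. For $0<\tau<1$ and $|x|<\pi$,
$$S_\tau(x)=\int_{\mathbf R}e^{ux}\nu_\tau(u)\,du,\qquad \nu_\tau(u)=\frac{\sin\pi\tau}{2(\cosh\pi u+\cos\pi\tau)}. \tag{5}$$
This is the analytic continuation of the classical Fourier representation of $\sinh(\tau x)/\sinh x$. See [6] for the use of such representations in norm inequalities. The density $\nu_\tau$ is positive and even.

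Let $\mathsf S_\tau$ be the linear map that multiplies the $(j,l)$ entry of a matrix by $S_\tau((h_j+h_l)/2)$. By (5),
$$\mathsf S_\tau(Y)=\int e^{uH/2}\,Y\,e^{uH/2}\,\nu_\tau(u)\,du.$$
Hence $\mathsf S_\tau$ preserves the semidefinite order. Also, $\mathsf S_\tau(I)=S_\tau(H)$.

*The weight along the geodesic.* Put $Q_\tau=e^{i\tau H/2}$ and
$$A_\tau=Q_\tau^*(\operatorname{Re}U_\tau)Q_\tau=\operatorname{Re}(Q_\tau XQ_\tau).$$
The $(j,l)$ entry of $A_\tau$ is a linear combination of $e^{\pm i\tau(h_j+h_l)/2}$. Interpolating between $\tau=0$ and $\tau=1$ gives
$$A_\tau=\mathsf S_\tau(A_1)+\mathsf S_{1-\tau}(\operatorname{Re}X). \tag{6}$$
Suppose $U\in B_\rho$ with $r\le\rho\le\pi/4$. Since $S_\tau(x)\ge\tau$ for $|x|<\pi$, equation (6) yields
$$A_\tau\succeq\cos2\rho\,\big(S_\tau(H)+S_{1-\tau}(H)\big)\succeq(\cos2\rho)I.$$
This proves the invariance statements.

*The tangent vector along the geodesic.* Let $H'$ and $E_\tau$ be the variations of $H$ and $U_\tau$ induced by the variation $E$ of $U$. Differentiating the matrix exponential gives
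$$V_\tau:=-i\,Q_\tau^*E_\tau U_\tau^*Q_\tau=\int_{-\tau/2}^{\tau/2}e^{iuH}H'e^{-iuH}\,du.$$
So $V_\tau$ is Hermitian, and its $(j,l)$ entry is $S_\tau((h_j-h_l)/2)$ times that of $V_1$. By (5),
$$V_\tau=\int e^{uH/2}\,V_1\,e^{-uH/2}\,\nu_\tau(u)\,du. \tag{7}$$
As $U_\tau$ is unitary and commutes with $W(U_\tau)$,
$$\|E_\tau\|_{U_\tau}=\big\|(A_\tau+cI)^{-1/2}V_\tau(A_\tau+cI)^{-1/2}\big\|. \tag{8}$$

*Comparison.* Normalize $\|E\|_U=1$. By (8) at $\tau=1$,
$$\begin{pmatrix}A_1+cI&V_1\\V_1&A_1+cI\end{pmatrix}\succeq0.$$
Multiply on both sides by $\operatorname{diag}(e^{uH/2},e^{-uH/2})$ and integrate against $\nu_\tau$. Since $\nu_\tau$ is even, both diagonal blocks become $L:=\mathsf S_\tau(A_1+cI)$, and by (7) both off-diagonal blocks become $V_\tau$. Thus $-L\preceq V_\tau\preceq L$.

On the other hand, (6) gives
$$A_\tau+cI-L\succeq\cos R\;S_{1-\tau}(H)+c\,\big(I-S_\tau(H)\big).$$
For $\tau=e^{-s}$, uniformly over the range (2),
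$$S_{1-\tau}(h)=s\,a(h)+O(s^2),\qquad 1-S_\tau(h)=s\,b(h)+O(s^2).$$
By Lemma 1 and $A_\tau\preceq I$, for small $s$,
$$A_\tau+cI-L\succeq(\lambda s-Cs^2)(1+c)I\succeq(\lambda s-Cs^2)(A_\tau+cI).$$
Hence $\pm V_\tau\preceq(1-\lambda s+Cs^2)(A_\tau+cI)$, and (8) finishes the proof. ∎

Let $G=\int G_X\,dP(X)$. By (2), this field is smooth near $K$, where it equals $-\operatorname{grad}F$. Denote its flow by $\Phi_T$.

**Lemma 3.** *For $T\ge0$, the map $\Phi_T$ sends $K$ into $K$ and $B_r$ into $B_r$. For $U\in K$,*
$$\|D\Phi_T(U)E\|_{\Phi_T(U)}\le e^{-\lambda T}\|E\|_U.$$

*Proof.* In the chart, $K$ and $B_r$ are compact and convex. By Nagumo's criterion, such a set is forward invariant exactly when the field lies in its tangent cone at every point. These cones are closed and convex, so invariance passes from the fields $G_X$ to their average.

For a smooth field with flow $\phi_s$, put
$$Y(s)=W(\phi_sU)^{-1/2}\,\big(D\phi_s(U)E\big)\,W(\phi_sU)^{-1/2}.$$
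The matrix $Y(0)$ does not depend on the field, and $Y'(0)$ depends on it linearly. The right derivative of $\|Y(s)\|$ at $0$ is the directional derivative of a norm, so it is a convex function of $Y'(0)$. By Lemma 2 it is at most $-\lambda\|Y(0)\|$ for each $G_X$. By Jensen's inequality the same holds for $G$. Apply this at each point of a trajectory and integrate. ∎

From now on we work in the chart, and use the same letters for $\Phi_T$ and $\mu$ there. Since $K$ is convex, Lemma 3 gives
$$\|\Phi_T(Z)-\Phi_T(Z')\|\le Ce^{-\lambda T}\|Z-Z'\|\qquad(Z,Z'\in K). \tag{9}$$

The next lemma identifies the limit of the flow with the global minimizer of $F$. It is an auxiliary fact for which we claim no priority. Its proof adapts the reflection idea of [1].

**Lemma 4.** *The function $F$ has a unique minimizer $\mu$ on $Grass(p,n)$. It lies in $B_r$ and is the only zero of $G$ in $K$.*

*Proof.* Let $Y$ represent a subspace outside $K$. Write $\operatorname{Re}Y=A_+-A_-$ for the positive and negative parts. Then $A_-=LL^T$ for a nonzero matrix $L$ of full column rank. Within each principal plane with $\theta_j>\pi/4$, replace the angle $\theta_j$ to $\mathcal O$ by $\pi/2-\theta_j$. The resulting subspace is represented by $Y'=Y+2LL^T$.

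**Claim:** $d(Y',X)<d(Y,X)$ for every $X\in B_r$.

For $0<t<1$, put $B=X+tY'$. Then $\operatorname{Re}B=\operatorname{Re}X+t(A_++A_-)\succ tLL^T$, so $B$ is invertible, and
$$\det(X+tY)=\det B\,\det Q,\qquad Q=I-2tL^TB^{-1}L.$$
For a vector $y\neq0$, put $w=B^{-1}Ly\ne0$. Then
$$\|Qy\|^2=\|y\|^2-4t\,w^*(\operatorname{Re}B-tLL^T)w<\|y\|^2.$$
Therefore $|\det(X+tY)|<|\det(X+tY')|$. For $|h|\le\pi$,
$$\int_0^1\log|1+te^{ih}|\,\frac{dt}t=\sum_{m\ge1}\frac{(-1)^{m+1}\cos mh}{m^2}=\frac{\pi^2}{12}-\frac{h^2}4.$$
Summing over the eigenvalues of $YX^*$ gives
$$2d^2(Y,X)=\frac{n\pi^2}{12}-\int_0^1\log|\det(X+tY)|\,\frac{dt}t.$$
The same formula holds for $Y'$, and the claim follows.

A minimizer $\mu$ of $F$ exists by compactness. By the claim it lies in $K$, so $G(\mu)=0$. By (9), $G$ has at most one zero in $K$, and $\mu=\lim_{T\to\infty}\Phi_T(\mathcal O)\in B_r$. ∎

In the chart, $G_X$ becomes
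$$g_X(Z)=-\tfrac12(I-Z)\log(UX^*)(I+Z),$$
and $G$ becomes $g=\int g_X\,dP$. Let $|\cdot|$ denote either the operator norm or the Frobenius norm. For $Z\in K$ and $X\in B_r$,
$$|Dg_X(Z)E|\le C|E|,\qquad |D^2g_X(Z)[E,E']|\le C\|E\|\,|E'|. \tag{10}$$
To see this, differentiate $U=2(I-Z)^{-1}-I$ and
$$\log Y=\int_0^\infty\big((1+t)^{-1}I-(Y+tI)^{-1}\big)\,dt.$$
Every resulting term is a product, or an integral of products, of $E$ and $E'$ with factors controlled in operator norm. Indeed, $\|(I-Z)^{-1}\|\le1$ and $\|\log(UX^*)\|\le\pi$, while (2) gives $\|(UX^*+tI)^{-1}\|\le2/((1+t)\cos R)$.

The bounds (10) also hold for $g$. Since $g_X$ vanishes at the coordinate $Z_X$ of $X$, and $g$ vanishes at $\mu$,
$$|g_X(Z)|\le C|Z-Z_X|,\qquad |g(Z)|\le C|Z-\mu|. \tag{11}$$

**Lemma 5.** *We have $\lambda_P\ge\lambda$. Let $(|\cdot|,\gamma)$ be either $(\|\cdot\|,\lambda)$ or $(\|\cdot\|_F,\lambda_P)$. For $Z\in K$ and $T\ge0$,*
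$$|D\Phi_T(Z)E|\le Ce^{-\gamma T}|E|,\qquad |D^2\Phi_T(Z)[E,E']|\le Ce^{-\gamma T}\|E\|\,|E'|.$$

*Proof.* For the operator norm, the first bound is Lemma 3. The map $D\Phi_T(\mu)=e^{TDg(\mu)}$ represents $e^{-T\operatorname{Hess}F(\mu)}$ in the chart, so Lemma 3 forces $\lambda_P\ge\lambda$. The Hessian is self-adjoint for the Riemannian metric, so (3) gives
$$\|e^{TDg(\mu)}E\|_F\le Ce^{-\lambda_PT}\|E\|_F.$$
By (9) and (10), the map $Dg(\Phi_sZ)-Dg(\mu)$ has norm at most $Ce^{-\lambda s}$ with respect to $\|\cdot\|_F$. By variation of constants, $y(T)=e^{\lambda_PT}\|D\Phi_T(Z)E\|_F$ satisfies
$$y(T)\le C\|E\|_F+C\int_0^Te^{-\lambda s}y(s)\,ds.$$
Gronwall's inequality gives the first bound for the Frobenius norm. Finally,
$$D^2\Phi_T(Z)[E,E']=\int_0^TD\Phi_{T-s}(\Phi_sZ)\,D^2g(\Phi_sZ)\big[D\Phi_s(Z)E,\,D\Phi_s(Z)E'\big]\,ds.$$
The integrand has norm at most $Ce^{-\gamma(T-s)}e^{-\lambda s}e^{-\gamma s}\|E\|\,|E'|$, and the second bound follows. ∎

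We use two published inequalities. Let $\Xi_j$ be real skew $n\times n$ martingale differences with $|\Xi_j|\le b_j$ for constants $b_j$, and put $V=\sum b_j^2$. For the operator norm, the matrix Azuma inequality [19, Theorem 7.1], applied to $\pm i\Xi_j$, gives
$$\mathbb P\Big(\Big\|\sum\Xi_j\Big\|\ge t\Big)\le2n\,e^{-t^2/(8V)}. \tag{12}$$
For the Frobenius norm, [16, Theorem 3.5] gives
$$\mathbb P\Big(\Big\|\sum\Xi_j\Big\|_F\ge t\Big)\le2e^{-t^2/(2V)}. \tag{13}$$

*Proof of Theorem 1.* The statements about $\mu$ and $\lambda_P$ are in Lemmas 4 and 5. Take either pair $(|\cdot|,\gamma)$ of Lemma 5, and put $\beta=\alpha\gamma$.

Let $Z_j$ be the coordinate of $M_j$. For $j\ge2$, it is obtained from $Z_{j-1}$ by following $g_{X_j}$ for the time
$$s_j=\alpha\log\frac j{j-1}\le\frac{2\alpha}j.$$
By Lemma 2 all iterates lie in $B_r$. Put
$$Y_j=\Phi_{s_j}(Z_{j-1}),\qquad \xi_j=g_{X_j}(Z_{j-1})-g(Z_{j-1}),\qquad \eta_j=|Z_{j-1}-\mu|+|Z_{X_j}-\mu|,$$
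and $\eta_1=|Z_1-\mu|$.

By (10), (11) and Gronwall's inequality, the trajectories of $g_{X_j}$ and $g$ from $Z_{j-1}$ have velocity and acceleration of norm at most $C\eta_j$ up to time $s_j$. Hence
$$|Z_j-Y_j-s_j\xi_j|\le Cs_j^2\eta_j,\qquad |Z_j-Y_j|\le Cs_j\eta_j,\qquad \|Z_j-Y_j\|\le Cs_j. \tag{14}$$

Fix $k$ and let $T_j=\alpha\log(k/j)$. Since $\Phi_{T_j}(Y_j)=\Phi_{T_{j-1}}(Z_{j-1})$,
$$Z_k-\mu=\big(\Phi_{T_1}(Z_1)-\Phi_{T_1}(\mu)\big)+\sum_{j=2}^k\big(\Phi_{T_j}(Z_j)-\Phi_{T_j}(Y_j)\big). \tag{15}$$
Put $\Xi_j=s_jD\Phi_{T_j}(Y_j)\xi_j$. The point $Y_j$ depends only on the first $j-1$ samples, so the $\Xi_j$ are martingale differences. Apply Taylor's formula on each segment $[Y_j,Z_j]\subset K$. Lemma 5 and (14) give
$$|\Xi_j|\le\frac Cj\Big(\frac jk\Big)^\beta\eta_j,\qquad |Z_k-\mu|\le\Big|\sum_{j=2}^k\Xi_j\Big|+C\sum_{j=1}^k\frac1{j^2}\Big(\frac jk\Big)^\beta\eta_j. \tag{16}$$
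By the Cauchy–Schwarz inequality and $\sum j^{-2}<2$,
$$\Big(\sum_{j=1}^k\frac1{j^2}\Big(\frac jk\Big)^\beta\eta_j\Big)^2\le2\sum_{j=1}^k\frac1{j^2}\Big(\frac jk\Big)^{2\beta}\eta_j^2. \tag{17}$$

For (a), use the Frobenius norm. Put $e_j=\mathbb E\|Z_j-\mu\|_F^2$ and $e_0=0$. By (3), $\mathbb E\eta_j^2\le C(\sigma^2+e_{j-1})$. Martingale differences are orthogonal, so (16) and (17) give
$$e_k\le C\sum_{j=1}^k\frac1{j^2}\Big(\frac jk\Big)^{2\beta}(\sigma^2+e_{j-1}).$$
First bound $(j/k)^{2\beta}$ by $1$. The discrete Gronwall inequality then gives $e_k\le C\sigma^2$ for all $k$. Substituting this back gives $e_k\le C\sigma^2v_k(\alpha\lambda_P)$, and (a) follows from (3).

For (b), use the operator norm, for which $\eta_j\le4$. By (17), the last term of (16) is at most $C\sqrt{v_k(\alpha\lambda)}$. Inequality (12) applies to the martingale with $V\le Cv_k(\alpha\lambda)$. Together with (3), this proves (b). Taking $\delta=k^{-2}$ and using the Borel–Cantelli lemma gives almost sure convergence. ∎

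### 2.4. The Finite Sample Case

For a finite data set, [10] draws the points at random. The contraction estimate makes randomness unnecessary. Results of this type in non-positive curvature appear in [3, 12].

**Theorem 2. (Consistency without Independence)** *Let $\alpha=1$, and let $\mathcal X_1,\mathcal X_2,\dots$ be any sequence in $B_r$.*

*(i) If its empirical distributions converge weakly to $P$, then $M_k$ converges to the Fréchet expectation $\mu$ of $P$.*

*(ii) If it consists of successive passes through a list of $N$ points with FM $\mu$, each pass in an arbitrary order, then after $m$ passes*
$$d_\infty(M_{mN},\mu)\le Cm^{-\lambda},$$
*with $C$ independent of $N$.*

By Birkhoff's theorem, (i) applies almost surely to every stationary ergodic sequence in $B_r$.

*Proof.* In case (ii), let $P$ be the uniform distribution on the list. Consider integers $k<l\le2k$ and put $t=(l-k)/k$. Between steps $k$ and $l$ the total flow time is at most $t$, and each $s_j$ equals $(1+O(t))/k$. By (10) and (11), in operator norm,
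$$Z_l=Z_k+\frac1k\sum_{k<j\le l}g_{X_j}(Z_k)+O(t^2),\qquad \Phi_{\log(l/k)}(Z_k)=Z_k+t\,g(Z_k)+O(t^2).$$
Thus
$$\Delta(k,l):=\|Z_l-\Phi_{\log(l/k)}(Z_k)\|\le Ct^2+\frac1k\sup_{Z\in K}\Big\|\sum_{k<j\le l}(g_{X_j}-g)(Z)\Big\|. \tag{18}$$
For $k_1<\dots<k_m$, telescoping as in (15) and using (9) gives
$$\|Z_{k_m}-\mu\|\le C\Big(\frac{k_1}{k_m}\Big)^\lambda+C\sum_{i=2}^m\Big(\frac{k_i}{k_m}\Big)^\lambda\Delta(k_{i-1},k_i). \tag{19}$$

For (ii), take $k_i=iN$. The sum in (18) vanishes, so $\Delta(k_{i-1},k_i)\le Ci^{-2}$. Since $\lambda<1$, the right side of (19) is at most $Cm^{-\lambda}$.

For (i), fix $0<\varepsilon<1/2$, take $k_1\ge1/\varepsilon$, and put $k_{i+1}=\lceil(1+\varepsilon)k_i\rceil$. Weak convergence and the equicontinuity in (10) imply that $k^{-1}\sum_{j\le k}g_{X_j}\to g$ uniformly on $K$. So the last term of (18) tends to zero, and
$$\limsup_m\|Z_{k_m}-\mu\|\le C\varepsilon^2\sum_{i\ge0}(1+\varepsilon)^{-\lambda i}\le C\varepsilon.$$
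Between $k_m$ and $k_{m+1}$ the iterates move by at most $C\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

### 2.5. A lower bound on $\mathbb E\,d^2(M_k,\mu)$

We now show that the slower rates in Theorem 1(a) do occur. The construction uses the isoclinic spheres studied by Wolf [20].

**Theorem 3. (Exact Order of the Error)** *Let $\alpha=1$ and $0<r<\pi/4$. There are $c_0>0$ and $k_0$, depending only on $r$, with the following property. For each $N\ge2$, some distribution on $B_r\subset Grass(2^{N-1},2^N)$ satisfies, under independent sampling and for all $k>k_0$,*
$$\frac{\mathbb E\,d^2(M_k,\mu)}{\sigma^2}=\frac{\mathbb E\,d_\infty^2(M_k,\mu)}{r^2}\ge c_0\,v_k(\lambda_N),\qquad \lambda_N=\lambda+\frac{1-\lambda}N. \tag{20}$$
*Consequently, with the supremum taken over all $p,n$ and all $P$ on $B_r$ with $\sigma>0$,*
$$\sup\frac{\mathbb E\,d^2(M_k,\mu)}{\sigma^2}\asymp
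\begin{cases}1/k,&r<r_*,\\ (\log k)/k,&r=r_*,\\ k^{-4r\cot2r},&r_*<r<\pi/4,\end{cases}$$
*as $k\to\infty$, with constants depending only on $r$.*

*Proof.* Let $A=\operatorname{diag}(1,-1)$ and $B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The matrices
$$J_0=A^{\otimes N},\qquad J_i=A^{\otimes(i-1)}\otimes B\otimes I_2^{\otimes(N-i)}\quad(1\le i\le N)$$
are pairwise anticommuting, traceless, symmetric involutions. For a unit vector $y\in\mathbf R^{N+1}$, the matrix $J(y)=\sum y_iJ_i$ is therefore the reflection in a subspace of dimension $p=2^{N-1}$.

If $y=x\cos\psi+e\sin\psi$ with $x,e$ orthonormal, then
$$J(y)J(x)=I\cos\psi+J(e)J(x)\sin\psi,\qquad (J(e)J(x))^2=-I.$$
So for $0\le\psi<\pi$ all principal angles equal $\psi/2$, and (1) is the great circle arc. We may thus work on the unit sphere $S^N$.

Let $\mathcal O$ be the pole $(1,0,\dots,0)$, and let $P$ be uniform on the points at spherical distance $R$ from it. By symmetry $G(\mathcal O)=0$, so $\mu=\mathcal O$ by Lemma 4. Also $\sigma^2=pr^2$ and $d^2=p\,d_\infty^2$ on the sphere, which gives the equality in (20).

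Let $y$ be at distance $\psi\le R$ from the pole, and put $u(y)=1-y_0=1-\cos\psi$. The distance $\theta$ from $y$ to a new sample satisfies
$$\cos\theta=\cos R\cos\psi+\zeta\sin R\sin\psi,$$
where $\zeta\in[-1,1]$ is symmetric and $\mathbb E\zeta^2=1/N$. Let primes denote derivatives at $y$ along the geodesic to the sample, parametrized by $[0,1]$. Then
$$u'=a(\theta)\sin\psi\,(\zeta\sin R\cos\psi-\cos R\sin\psi),\qquad u''=\theta^2\cos\psi.$$

Since $a(\theta)$ is a smooth function of $\cos\theta\in[\cos2R,1]$, the expression for $u'$ is smooth on $[-R,R]\times[-1,1]$. It is invariant under $(\psi,\zeta)\mapsto(-\psi,-\zeta)$, so its expectation is even in $\psi$. Using $\theta=R-\zeta\psi+O(\psi^2)$ and $a'(R)\sin R=1-\lambda$, we obtain
$$u'=R\zeta\psi-\big(\lambda+(1-\lambda)\zeta^2\big)\psi^2+O(\psi^3).$$
Hence $\mathbb Eu'=-\lambda_N\psi^2+O(\psi^4)$, uniformly in $N$. As $\lambda_N\ge\lambda$, there is $\kappa=\kappa(r)>0$ with
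$$\mathbb Eu'\ge-2\lambda_Nu\,(1+\kappa u).$$

Put $f=u/(1+\kappa u)$. Then $\mathbb Ef'\ge-2\lambda_Nf$. We also have $(u')^2\le Cu$ and $\theta^2\ge(R-\psi)^2\ge R^2/2-\psi^2$, so
$$f''=\frac{u''}{(1+\kappa u)^2}-\frac{2\kappa(u')^2}{(1+\kappa u)^3}\ge\frac{R^2}2-Cf.$$
The third derivative of $f$ along the geodesic is bounded by $C$. By Taylor's formula with step $1/k$, there is $k_0=k_0(r)$ such that, for $k>k_0$,
$$\mathbb Ef(M_k)\ge\Big(1-\frac{2\lambda_N}k-\frac C{k^2}\Big)\mathbb Ef(M_{k-1})+\frac{R^2}{8k^2},$$
with the bracket at least $1/2$. The product of the brackets from $j+1$ to $k$ is at least $C^{-1}(j/k)^{2\lambda_N}$. Iterating gives
$$\mathbb Ef(M_k)\ge\frac1C\sum_{j=k_0+1}^k\frac1{j^2}\Big(\frac jk\Big)^{2\lambda_N}\ge\frac1C\,v_k(\lambda_N).$$
For the last step, the omitted terms total at most $k_0k^{-2\lambda_N}$, which is at most $C$ times the first retained term. Since $f\le\psi^2/2=2d_\infty^2$, this proves (20).

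Finally, take $N=\lceil\log k\rceil+1$. Then $v_k(\lambda_N)\ge k^{-2/N}v_k(\lambda)\ge e^{-2}v_k(\lambda)$, and Theorem 1(a) gives the matching upper bound. ∎

The exact order is a statement over all dimensions, but the slowdown occurs in fixed dimension too. If $r>r_*$, then $\lambda_N<1/2$ for large $N$. So one fixed distribution on one fixed Grassmannian already makes the mean squared error of GiFEE polynomially larger than $1/k$.

## 3. Results for Specific Distributions

We now apply the theory to three settings. Throughout this section $\alpha=1$ and the samples are independent.

### 3.1. Data in a geodesic ball

The hypothesis of [10] always falls in the fast regime, even when $r>r_*$.

**Corollary 1.** *Let $P$ be supported in a geodesic ball of radius $r<\pi/4$. Then $\mathbb E\,d^2(M_k,\mu)\le C\sigma^2/k$, and with probability at least $1-\delta$,*
$$d(M_k,\mu)\le C\sqrt{\log(2/\delta)/k}.$$

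*Proof.* The Grassmannian has sectional curvature at most $2$ and injectivity radius $\pi/2$ [21]. So the ball, centred at $\mathcal O$ say, is convex, and it contains $\mu$ [1, Theorem 2.1].

We bound $\lambda_P$ from below. Optimal variance inequalities for CAT($\kappa$) balls are due to Schötz [17], and the infinitesimal version needed here follows quickly from Lemma 1. Put $R'=\sqrt2\,r$, $h=\cos(\sqrt2\,d(\mathcal O,\cdot))$ and $y=\sqrt2\,d(\mu,\mathcal X)<\pi$. Hessian comparison gives $\lambda_P\ge\mathbb E\,b(y)$. It also shows that $\varphi(t)=h(\Gamma(\mu,\mathcal X,t))$ satisfies $\varphi''+y^2\varphi\le0$. By Sturm comparison,
$$\varphi'(0)\ge a(y)h(\mathcal X)-b(y)h(\mu).$$
The left side has expectation zero, because $G(\mu)=0$. Since $0<\cos R'\le h\le1$ on the ball, it follows that $\mathbb E\,b(y)\ge\cos R'\;\mathbb E\,a(y)$. Add $c\,\mathbb E\,b(y)$ to both sides, with $c=c(R')$, and apply Lemma 1. This gives
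$$\lambda_P\ge b(R')>b(\sqrt2\,\pi/4)>0.55.$$
Hence $v_k(\lambda_P)\le C/k$, and Theorem 1(a) gives the first bound.

The iterates stay in the ball, so $\eta_j\le C$ in Frobenius norm. The second bound follows from (16), (17) and (13). ∎

### 3.2. Independent principal angles

The factor $\log n$ in Theorem 1(b) cannot be dropped. Take $n=2p$, an orthonormal basis $e_1,\dots,e_{2p}$, and the random subspace spanned by the vectors
$$e_j\cos\phi_j+e_{p+j}\sin\phi_j\qquad(1\le j\le p),$$
where the $\phi_j$ are independent and uniform on $\{-r,r\}$. The recursion averages each angle arithmetically. By the central limit theorem, $\sqrt k\,d_\infty(M_k,\mu)$ converges in law to $r$ times the largest absolute value of $p$ independent standard normal variables. This has order $r\sqrt{\log n}$, which matches Theorem 1(b) for $r<r_*$.

### 3.3. Angles beyond $\pi/4$

Consistency fails on $B_r$ for every $r\in(\pi/4,\pi/2)$. Rotate one basis vector of $\mathcal O$ toward $\mathcal O^\perp$. This traces a closed geodesic, parametrized by an angle modulo $\pi$. Put mass $\varepsilon$ at the angle $0$ and mass $(1-\varepsilon)/2$ at each of $\pm r$. For small $\varepsilon>0$,
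$$2F(\pi/2)=(1-\varepsilon)(\pi/2-r)^2+\varepsilon\pi^2/4<(1-\varepsilon)r^2=2F(0),$$
so $0$ is not a Fréchet expectation.

While the estimate has angle less than $\pi/2-r$ in absolute value, the recursion is ordinary averaging. Condition on the first $m$ samples being $0$, an event of positive probability. For large $m$, the strong law of large numbers shows that, with positive probability, the averages stay in this interval forever and tend to $0$. The estimator then converges to a point that does not minimize $F$.

## 4. Conclusions

We analyzed the inductive Fréchet mean when each principal angle of the data to a fixed subspace is at most $r<\pi/4$, a threshold that cannot be raised. The main results are (i) an operator norm contraction of geodesic steps with the optimal exponent $2r\cot2r$; (ii) the exact dimension-free order of the mean squared error, with a transition at $\tan2r=4r$, and weights that remove the slowdown; (iii) concentration of the largest principal angle with logarithmic dependence on the dimension; and (iv) consistency without independence. The constants were not optimized, and they deteriorate as $r\to\pi/4$. Their sharp dependence on $r$, and the exact worst-case order on each fixed Grassmannian for $r\ge r_*$, are not determined here.

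## References

[1] B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139:655–673, 2011.

[2] E. Andruchow and G. Larotonda. The rectifiable distance in the unitary Fredholm group. *Studia Math.*, 196, 2010.

[3] J. Antezana, E. Ghiglioni, and D. Stojanoff. Ergodic theorem in Hadamard spaces in terms of inductive means. arXiv:1808.02060, 2018.

[4] M. Arnaudon, C. Dombry, A. Phan, and L. Yang. Stochastic algorithms for computing means of probability measures. *Stochastic Process. Appl.*, 122, 2012.

[5] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, 1999.

[6] R. Bhatia and K. R. Parthasarathy. Positive definite functions and operator inequalities. *Bull. London Math. Soc.*, 32, 2000.

[7] S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control*, 58, 2013.

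[8] Y. Boukhateb, V.-E. Brunel, and A. J. Stromme. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909, 2026.

[9] V.-E. Brunel and J. Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.

[10] R. Chakraborty and B. C. Vemuri. Recursive Fréchet mean computation on the Grassmannian and its applications to computer vision. In *ICCV*, 2015.

[11] K. Grove, H. Karcher, and E. A. Ruh. Jacobi fields and Finsler metrics on compact Lie groups with an application to differentiable pinching problems. *Math. Ann.*, 211, 1974.

[12] J. Holbrook. No dice: a deterministic approach to the Cartan centroid. *J. Ramanujan Math. Soc.*, 27, 2012.

[13] W. S. Kendall. Convexity and the hemisphere. *J. London Math. Soc.*, 43, 1991.

[14] Y. Lim and M. Pálfia. Strong law of large numbers for the $L^1$-Karcher mean. arXiv:1912.09295, 2019.

[15] M. Miglioli. Circumcenters in Finsler unitary groups. arXiv preprint.

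[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706, 1994.

[17] C. Schötz. Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.

[18] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338:357–390, 2003.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[20] J. A. Wolf. Geodesic spheres in Grassmann manifolds. *Illinois J. Math.*, 7, 1963.

[21] Y.-C. Wong. Differential geometry of Grassmann manifolds; Sectional curvatures of Grassmann manifolds. *Proc. Nat. Acad. Sci. USA*, 57, 1967, and 60, 1968.
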